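# Microcanonical channel operators from sampling without replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The microcanonical derivation of thermal quantum channels by Faist and Khatri rests on one main technical theorem. It provides a single test that recognizes which $n$-copy channels have sharp constraint statistics on all i.i.d. inputs whose eigenvalues exceed a threshold. The original proof uses Schur–Weyl duality and a postselection theorem for channels. We prove the theorem, in the same finite-dimensional setting, from Hoeffding's inequality and a short lemma on spectral projectors. Our test is a simplified version of theirs. The polynomial prefactor becomes a constant, the error exponent improves, and the eigenvalue threshold is not degraded. The argument also covers the original test, whose exponent must depend on the number of constraints. For strictly feasible constraints, we add short proofs that thermal channels have exponential form and that the microcanonical channel reproduces the thermal channel at an optimal full-rank input.

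## 1. Introduction

Consider a quantum system with charges $Q_1,\dots,Q_J$. Its thermal state, proportional to $\exp(-\sum_j\mu_jQ_j)$, can be reached in two ways. It maximizes the entropy at fixed expectation values of the charges [3]. It is also the limiting one-copy marginal of a microcanonical state of many copies. For noncommuting charges, the second route uses an approximate microcanonical subspace, introduced in [4] and constructed with explicit parameters in [5].

Faist and Khatri [1, 2] carried both routes over to channels, using the channel entropy of [6, 7]. Das and Sen [8] independently studied the maximum entropy principle for channels under an energy constraint. The hard part of [1] is the microcanonical route. The observable that measures a channel constraint depends on the input state, whereas the test replacing the microcanonical subspace must not depend on it.

Theorem 6.12 of [1] supplies such a test. It estimates the input on a random half of the copies and checks the constraints on the other half. The analysis first treats i.i.d. channels. It then reaches general channels through a fidelity-weighted extension of the postselection technique [9], proved with Schur–Weyl duality and Haar integration. This takes up Appendices C and D of [1], about nineteen pages. De Finetti theorems for channels have advanced since then [10], but we know of no other proof of this theorem.

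We keep the idea of the two-half test and analyze it directly. Whatever the channel does, the reference systems are exactly i.i.d., so the estimate of the input is accurate. If the estimate were exact, the test would sample half of $n$ commuting observables, which is a classical problem. It remains to show that a slightly wrong observable does little harm, in an arbitrary state. That is Lemma 4.1.

Both tools have precedents. Classical sampling bounds are routinely applied to entangled states in quantum cryptography; see Bouman and Fehr [11]. Lemma 4.1 bounds an overlap of spectral projectors by inserting exponentials, a device used by Arad, Kuwahara and Landau [12, §3], who credit Hastings. Our contribution is to show that these tools suffice.

### 1.A. Overview of the results

Fix constraints $\operatorname{tr}[C^jN]=q_j$, $j=1,\dots,J$, on the Choi matrix $N$ of a channel with input dimension $d$. Let $c=\max_j\|C^j\|$.

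**a. The microcanonical channel operator.** Apply an $n$-copy channel to $n$ copies of a purification of a full-rank state $\sigma$. Let $p_j(r)$ be the probability that the sample average of $\sigma^{-1/2}C^j\sigma^{-1/2}$ misses $q_j$ by more than $r$.

**Theorem I (main theorem).** *Let $0<\eta'<\eta$ with $\theta=(\eta-\eta')/c\le1$. There is an explicit permutation-invariant test such that, for every channel and every $\sigma\ge y\mathbb 1>0$,*

$$
\max_jp_j(\eta)\le2J\Pr[\mathrm{reject}]+\xi,\qquad
\Pr[\mathrm{reject}]\le2\max_jp_j(\eta')+\xi,
$$

*where $\xi=11d^2\exp[-n\theta^2y^4/(2^{14}d^4)]$.*

This is Theorem 4.3. Its proof is contained in §§4.A–4.C and does not use §3. It yields both bounds of [1, Theorem 6.12] over their whole parameter range (Corollary 4.4).

Our test uses plain tomography and draws one constraint for the whole run. The test of [1] draws a new constraint for each copy, and Appendix A treats it by the same method. For that test, the bounds stated in [1] hold when $J\le100(\theta y)^{-3}$, and we show that they cannot hold for all $J$.

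**b. The thermal channel.** The main result announced in [2] has two further parts, for which we also give short proofs.

**Theorem II (informal).** *Suppose that some positive definite Choi matrix satisfies the constraints. Then a channel satisfying them has maximal entropy exactly when it has the exponential form of [1, Theorem 3.2].*

**Theorem III (informal).** *Under the same assumption, and for suitably vanishing tolerances, the averaged one-copy output of a microcanonical channel on an optimal full-rank i.i.d. input converges to the output of the thermal channel.*

These are Theorems 3.1 and 4.5. For non-optimal inputs, our bound has an additional term that is absent from [1, Theorem 6.8]. Remark 4.6 explains why.

## 2. Preliminaries

### 2.A. States, channels and constraints

All systems are finite-dimensional, and $\|\cdot\|$ is the operator norm. Scalars in operator inequalities stand for multiples of the identity. For Hermitian $X$, an expression such as $\{X>r\}$ denotes a spectral projector, and $\Pi^X$ projects onto the support of $X$. Logarithms and negative powers are taken on the support.

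Let $R\simeq A$ have dimension $d$, and let $|\Phi\rangle=\sum_i|i\rangle_A|i\rangle_R$. A state $\sigma$ on $R$ has the purification $|\sigma\rangle_{AR}=\sigma^{1/2}|\Phi\rangle$. A channel $\mathcal N_{A\to B}$ has Choi matrix $N=\mathcal N(\Phi)$, so that $\mathcal N(\sigma_{AR})=\sigma^{1/2}N\sigma^{1/2}$.

Fix Hermitian operators $C^1,\dots,C^J$ on $BR$ with $c=\max_j\|C^j\|>0$, and real numbers $q_j$. A channel is *feasible* if $\operatorname{tr}[C^jN]=q_j$ for all $j$. The constraints are *strictly feasible* if some feasible channel has $N>0$.

For a positive definite operator $\sigma$ on $R$, put

$$
H^{j,\sigma}=\sigma^{-1/2}C^j\sigma^{-1/2}.
$$

If $\sigma\ge y>0$, then $\|H^{j,\sigma}\|\le c/y$. If $\sigma$ is a full-rank state, the mean of $H^{j,\sigma}$ in $\mathcal N(\sigma_{AR})$ is $\operatorname{tr}[C^jN]$.

### 2.B. Entropies

We write $S$ for the von Neumann entropy and $D$ for the relative entropy. For a channel,

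$$
S_\phi(\mathcal N)=S(\mathcal N(\phi_{AR}))-S(\phi),\qquad S(\mathcal N)=\min_\phi S_\phi(\mathcal N).
$$

Let $V_{A\to BE}$ be a Stinespring isometry of $\mathcal N$, with complementary channel $\widehat{\mathcal N}$. Then

$$
S_\phi(\mathcal N)=S(\widehat{\mathcal N}(\phi_A))-S(\phi_A)=-S(B|E)_{V\phi_AV^\dagger}.\tag{2.1}
$$

Thus $S_\phi(\mathcal N)$ is jointly continuous, concave in $\mathcal N$, and convex in $\phi$.

### 2.C. Hoeffding's inequality

The main theorem uses one external result [13, Theorems 2 and 4]. Let $\bar z$ be the average of $k$ independent real random variables, each confined to an interval of length $L$. Alternatively, let it be the average of $k$ draws without replacement from a finite list of numbers in such an interval. In both cases,

$$
\Pr\bigl[|\bar z-\mathbb E\bar z|>s\bigr]\le2e^{-2ks^2/L^2}.\tag{2.2}
$$

## 3. Maximum-entropy characterization of the thermal channel

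Assume strict feasibility in this section. A *thermal channel* is a feasible channel maximizing $S(\mathcal N)$. Let $s_*$ be this maximum, and let $s(\phi)$ be the maximum of $S_\phi(\mathcal N)$ over feasible channels.

For a continuous concave–convex function on a product of compact convex sets, the maximum and minimum can be interchanged [14]. Hence $s_*=\min_\phi s(\phi)$. We call $\phi$ an *optimal input* if $s(\phi)=s_*$.

**Theorem 3.1 (Exponential form; [1, Theorem 3.2]).** *Let $\mathcal T$ be feasible, with Choi matrix $T$.*

*(i) Let $\phi$ be a state and $\Pi=\Pi^\phi$. Then $S_\phi(\mathcal T)=s(\phi)$ if and only if*

$$
T=\phi^{-1/2}e^{-\phi^{-1/2}G\phi^{-1/2}}\phi^{-1/2}+Y,\qquad
G=\sum_j\mu_jC^j-\mathbb 1_B\otimes(F+\phi\log\phi)-Z,\tag{3.1}
$$

*with real $\mu_j$ and Hermitian $F,Y,Z$ satisfying $Z\ge0$, $ZT=0$, $G=\Pi G\Pi$ and $\Pi Y\Pi=0$. In that case $s(\phi)=\sum_j\mu_jq_j-\operatorname{tr}F$. If $\phi>0$, then $Y=Z=0$ and the maximizer is unique; we denote it by $\mathcal T^\phi$.*

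*(ii) The channel $\mathcal T$ is thermal if and only if it has this form for some $\phi$ minimizing $S_\phi(\mathcal T)$.*

*(iii) Every $\phi$ minimizing $S_\phi(\mathcal T)$ satisfies*

$$
W:=\log\phi_A-\widehat{\mathcal T}^\dagger\bigl(\log\widehat{\mathcal T}(\phi_A)\bigr)\ \propto\ \Pi^{\phi_A}.
$$

*For $\phi>0$, this condition is also sufficient.*

*Proof.* (i) Write $\rho_N=\phi^{1/2}N\phi^{1/2}$. The first equation in (3.1), with the conditions $G=\Pi G\Pi$ and $\Pi Y\Pi=0$, says precisely that

$$
\rho_T\text{ has support }B\otimes\operatorname{supp}\phi,\qquad G=-\phi^{1/2}(\log\rho_T)\phi^{1/2}.\tag{3.2}
$$

Suppose that $T$ has the stated form. For every feasible $N$,

$$
S(\rho_N)+D(\rho_N\|\rho_T)=\operatorname{tr}[GN]=\sum_j\mu_jq_j-\operatorname{tr}F+S(\phi)-\operatorname{tr}[ZN].
$$

Both $D(\rho_N\|\rho_T)$ and $\operatorname{tr}[ZN]$ are nonnegative and vanish at $N=T$. So $T$ is a maximizer with the stated value, and every maximizer has $\rho_N=\rho_T$. If $\phi>0$, this gives uniqueness. In that case also $Y=0$ and $T>0$, whence $Z=0$.

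Conversely, let $T$ be a maximizer. We follow Csiszár's argument for information projections [15]. For feasible $N$ and $0<t<1$, put $\rho_t=(1-t)\rho_T+t\rho_N$. Since $D(\rho_T\|\rho_t)\ge0$,

$$
S(\rho_T)\ge S(\rho_t)\ge(1-t)S(\rho_T)+t\bigl[S(\rho_N)+D(\rho_N\|\rho_t)\bigr].
$$

Rearrange, divide by $t$, and let $t\to0$. Lower semicontinuity of $D$ gives

$$
S(\rho_N)+D(\rho_N\|\rho_T)\le S(\rho_T).
$$

Taking $N>0$ proves the support claim in (3.2). Define $G$ by (3.2). The last inequality then reads $\operatorname{tr}[GN]\le\operatorname{tr}[GT]$, so $T$ solves a semidefinite program.

A bounded, strictly feasible semidefinite program has a dual optimizer of the same value [16, §5.9]. Here this provides $\mu_j$ and a Hermitian $F'$ such that $Z=\sum_j\mu_jC^j-\mathbb 1\otimes F'-G\ge0$ and $\operatorname{tr}[ZT]=0$. Thus $ZT=0$, and we take $F=F'-\phi\log\phi$.

(ii) If $\mathcal T$ is thermal and $\phi$ is an optimal input, then $s_*=S(\mathcal T)\le S_\phi(\mathcal T)\le s(\phi)=s_*$, and (i) applies. Conversely, the stated condition gives $S(\mathcal N)\le S_\phi(\mathcal N)\le S_\phi(\mathcal T)=S(\mathcal T)$ for all feasible $\mathcal N$.

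(iii) By (2.1), the derivative of $S_\phi(\mathcal T)$ along a traceless Hermitian $X$ supported on $\operatorname{supp}\phi_A$ is $\operatorname{tr}[WX]$. At a minimizer, the compression of $W$ to this support is therefore scalar. Together with convexity, this settles the case $\phi>0$.

It remains to show that, at a minimizer, $W|v\rangle=0$ for every unit vector $|v\rangle\in\ker\phi_A$. Put

$$
\phi_t=(1-t)\phi_A+t|v\rangle\langle v|,\qquad
\alpha=\widehat{\mathcal T}(\phi_A),\qquad
p=\operatorname{tr}\bigl[(\mathbb 1-\Pi^\alpha)\widehat{\mathcal T}(|v\rangle\langle v|)\bigr].
$$

Then $S(\phi_t)=S(\phi_A)+t\log(1/t)+O(t)$. The relative entropy of $\widehat{\mathcal T}(\phi_t)$ with respect to the subnormalized state $(1-t)\alpha+t(\mathbb 1-\Pi^\alpha)/d_E$ is nonnegative, which gives

$$
S(\widehat{\mathcal T}(\phi_t))\le S(\alpha)+p\,t\log(1/t)+O(t).
$$

Minimality forces $p=1$, that is, $\Pi^\alpha V|v\rangle=0$ for the isometry $V$ of $\mathcal T$. Hence $W|v\rangle=-V^\dagger(\log\alpha)V|v\rangle=0$. ∎

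## 4. Microcanonical characterization of the thermal channel

### 4.A. A stability lemma for sample averages

Sharp statistics of a sample average survive a small change of the observable on every copy. No assumption on the state is needed.

**Lemma 4.1.** *For $i=1,\dots,k$, let $X_i,Y_i$ be Hermitian operators of norm at most $h$ on the $i$-th factor of a tensor product. Put $\bar X=\frac1k\sum_iX_i$ and $\bar Y=\frac1k\sum_iY_i$. If $\frac1k\sum_i\|X_i-Y_i\|\le b/4$, then for all $q\in\mathbb R$ and $r\ge0$,*

$$
\{|\bar Y-q|>r+b\}\ \le\ 2\,\{|\bar X-q|>r\}+4e^{-kb/(2h)}.
$$

*Proof.* Let $t=1/(2h)$. We have

$$
e^{tY_i}e^{-tX_i}=\mathbb 1+\int_0^te^{sY_i}(Y_i-X_i)e^{-sX_i}\,ds.
$$

Since $\int_0^te^{2hs}ds=(e-1)t\le2t$, this operator has norm at most $e^{2t\|X_i-Y_i\|}$. Taking the tensor product over $i$ gives $\|e^{kt\bar Y}e^{-kt\bar X}\|\le e^{ktb/2}$.

Let $\Lambda=\{|\bar X-q|\le r\}$ and $Q_\pm=\{\pm(\bar Y-q)>r+b\}$. Then

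$$
\|Q_+\Lambda\|\le\|Q_+e^{-kt\bar Y}\|\,\|e^{kt\bar Y}e^{-kt\bar X}\|\,\|e^{kt\bar X}\Lambda\|
\le e^{-kt(q+r+b)}\,e^{ktb/2}\,e^{kt(q+r)}=e^{-ktb/2}.
$$

Negating $X_i$, $Y_i$ and $q$ gives the same bound for $Q_-$. The projector $Q=Q_++Q_-$ therefore satisfies $\|Q\Lambda\|^2\le2e^{-ktb}$. For every unit vector $\psi$,

$$
\|Q\psi\|^2\le2\|Q(\mathbb 1-\Lambda)\psi\|^2+2\|Q\Lambda\psi\|^2\le2\|(\mathbb 1-\Lambda)\psi\|^2+4e^{-ktb}.\qquad∎
$$

### 4.B. Approximate microcanonical channel operators

On $k$ copies of $BR$, define the projector

$$
Q_k^{j,\sigma}(r)=\Bigl\{\Bigl|\tfrac1k\sum_{i=1}^kH_i^{j,\sigma}-q_j\Bigr|>r\Bigr\}.
$$

**Definition 4.2 ([1, §6.B]).** Let $0\le P\le\mathbb 1$ act on $B^nR^n$, and put $P^\perp=\mathbb 1-P$. We call $P$ an *approximate microcanonical channel operator* with parameters $(\eta,\epsilon,\delta,y,\nu,\eta',\epsilon',\delta',y',\nu')$ if the following hold for every channel $\mathcal E_{A^n\to B^n}$, where $\rho_\sigma=\mathcal E(\sigma_{AR}^{\otimes n})$.

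(a) If $\operatorname{tr}[P^\perp\rho_\sigma]\le\epsilon$ for all states $\sigma\ge y$, then $\operatorname{tr}[Q_n^{j,\sigma}(\eta)\rho_\sigma]\le\delta$ for all $j$ and all states $\sigma\ge\nu y$.

(b) If $\operatorname{tr}[Q_n^{j,\sigma}(\eta')\rho_\sigma]\le\delta'$ for all $j$ and all states $\sigma\ge y'$, then $\operatorname{tr}[P^\perp\rho_\sigma]\le\epsilon'$ for all states $\sigma\ge\nu'y'$.

### 4.C. Construction and proof of the main theorem

Fix $0<\eta'<\eta$ with $\theta=(\eta-\eta')/c\le1$. Put

$$
\bar\eta=(\eta+\eta')/2,\qquad m=\lfloor n/2\rfloor,\qquad k=n-m,\qquad\ell=\lfloor n/(2d^2)\rfloor.
$$

Let $O_1,\dots,O_{d^2}$ be a Hilbert–Schmidt orthonormal basis of the Hermitian operators on $R$. The test runs as follows.

1. Permute the $n$ copies of $BR$ uniformly at random.
2. Among the first $m$ copies of $R$, measure each $O_\alpha$ on its own $\ell$ copies. From the sample averages $o_\alpha$, form $\tau=\sum_\alpha o_\alpha O_\alpha$.
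3. Draw one $j\in\{1,\dots,J\}$ uniformly, and measure $H^{j,\tau}$ on each of the last $k$ copies of $BR$. Reject if the average misses $q_j$ by more than $\bar\eta$.

We set $\tau=0$ if $\ell=0$, and $H^{j,\tau}=0$ if $\tau$ is not positive definite. Let $\{M_\tau\}$ be the POVM of the second stage, and let $\operatorname{Sym}$ average an operator over permutations of the copies. The rejection effect is

$$
P^\perp=\operatorname{Sym}\Bigl(\frac1J\sum_{j=1}^J\sum_\tau M_\tau\otimes Q_k^{j,\tau}(\bar\eta)\Bigr).\tag{4.1}
$$

It is permutation invariant and satisfies $0\le P^\perp\le\mathbb 1$.

**Theorem 4.3.** *Let $\sigma\ge y>0$ be a state, and let $\rho$ be any state on $B^nR^n$ with $\rho_{R^n}=\sigma^{\otimes n}$. Put*

$$
p_j(r)=\operatorname{tr}[Q_n^{j,\sigma}(r)\rho],\qquad
\gamma=\exp\Bigl(-\frac{n\theta^2y^4}{2^{14}d^4}\Bigr),\qquad
\xi(y)=11d^2\gamma.
$$

*Then*

$$
\max_jp_j(\eta)\le2J\operatorname{tr}[P^\perp\rho]+\xi(y),\qquad
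\operatorname{tr}[P^\perp\rho]\le2\max_jp_j(\eta')+\xi(y).
$$

*Proof.* Replacing $\rho$ by $\operatorname{Sym}(\rho)$ changes nothing in the statement, so assume that $\rho$ is permutation invariant. Define

$$
f_j=\sum_\tau\operatorname{tr}\bigl[(M_\tau\otimes Q_k^{j,\tau}(\bar\eta))\rho\bigr],\qquad
\tilde p_j(r)=\operatorname{tr}\bigl[(\mathbb 1\otimes Q_k^{j,\sigma}(r))\rho\bigr].
$$

Then $\operatorname{tr}[P^\perp\rho]=\frac1J\sum_jf_j$. We compare $f_j$ with $\tilde p_j$, and $\tilde p_j$ with $p_j$. Set $a=\theta y^2/64$ and $b=c\theta/4$, so that $\eta=\bar\eta+2b$ and $\eta'=\bar\eta-2b$.

*Step 1: the estimate is accurate.* Call $\tau$ *good* if $\|\tau-\sigma\|\le a$. The Hilbert–Schmidt norm dominates the operator norm, so $\tau$ is good whenever every $o_\alpha$ is within $a/d$ of $\operatorname{tr}[O_\alpha\sigma]$. Because $\rho_{R^n}=\sigma^{\otimes n}$, the measurement outcomes are independent. They lie in $[-1,1]$. By (2.2) and $\ell\ge n/(2d^2)-1$,

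$$
\Pr[\tau\text{ not good}]\le2d^2e^{-\ell a^2/(2d^2)}\le3d^2\gamma.\tag{4.2}
$$

For $\ell=0$ this bound is trivial.

*Step 2: the estimate can be replaced by the true input.* Let $\tau$ be good, so that $\tau,\sigma\ge u:=y/2$. The formula $X^{-1/2}=\frac1\pi\int_0^\infty(X+s)^{-1}s^{-1/2}ds$ and the resolvent identity give

$$
\|\tau^{-1/2}-\sigma^{-1/2}\|\le\frac a\pi\int_0^\infty\frac{s^{-1/2}\,ds}{(u+s)^2}=\frac a{2u^{3/2}}.
$$

Consequently,

$$
\|H^{j,\tau}-H^{j,\sigma}\|\le2cu^{-1/2}\cdot\frac a{2u^{3/2}}=\frac{4ca}{y^2}=\frac b4.\tag{4.3}
$$

Both observables have norm at most $h=2c/y$, and $e^{-kb/(2h)}\le e^{-n\theta y/32}\le\gamma$. Lemma 4.1, applied in both directions, yields

$$
Q_k^{j,\tau}(\bar\eta)\le2Q_k^{j,\sigma}(\bar\eta-b)+4\gamma,\qquad
Q_k^{j,\sigma}(\bar\eta+b)\le2Q_k^{j,\tau}(\bar\eta)+4\gamma.
$$

If $\tau$ is not good, these operator inequalities hold with $1$ in place of $4\gamma$. Tensor them with $M_\tau\ge0$, sum over $\tau$, and evaluate in $\rho$. By (4.2) and $\sum_\tau M_\tau=\mathbb 1$,

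$$
f_j\le2\tilde p_j(\bar\eta-b)+(4+3d^2)\gamma,\qquad
\tilde p_j(\bar\eta+b)\le2f_j+(4+3d^2)\gamma.\tag{4.4}
$$

*Step 3: half of the copies represent all of them.* Measure $H^{j,\sigma}$ on all $n$ copies, obtaining outcomes in $[-c/y,c/y]$. Both $p_j(r)$ and $\tilde p_j(r)$ are probabilities in this one experiment. Given the multiset of outcomes, their order is uniformly random, so the last $k$ form a sample without replacement.

By (2.2), their average differs from the full average by more than $b$ with probability at most $2e^{-kb^2y^2/(2c^2)}\le2e^{-n\theta^2y^2/64}\le2\gamma$. Therefore

$$
\tilde p_j(\bar\eta-b)\le p_j(\eta')+2\gamma,\qquad
p_j(\eta)\le\tilde p_j(\bar\eta+b)+2\gamma.\tag{4.5}
$$

Together, (4.4) and (4.5) give

$$
p_j(\eta)\le2f_j+11d^2\gamma,\qquad f_j\le2p_j(\eta')+11d^2\gamma.
$$

Use $f_j\le J\operatorname{tr}[P^\perp\rho]$ in the first inequality, and average the second over $j$. ∎

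**Corollary 4.4 (The bounds of [1, Theorem 6.12]).** *For all $\epsilon,\delta'>0$, all $0<y,y'\le1/d$ and all $\nu,\nu'\ge1$, the operator $P$ defined by (4.1) satisfies Definition 4.2 with*

$$
\delta=2J\epsilon+\xi(y),\qquad\epsilon'=2\delta'+\xi(y').
$$

*In particular, with $K=2J+11d^2$ and $c'=1/(2\cdot5^8)$,*

$$
\delta\le K\max\bigl\{\epsilon,\ e^{-c'n\theta^8y^8}\bigr\},\qquad
\epsilon'\le K\max\bigl\{\delta',\ e^{-c'n\theta^8y'^8}\bigr\}.\tag{4.6}
$$

*Proof.* Since $\mathcal E$ preserves the trace, $\mathcal E(\sigma_{AR}^{\otimes n})$ has marginal $\sigma^{\otimes n}$ on $R^n$. Apply Theorem 4.3 to each $\sigma$. For (4.6), use $\theta\le1$, $y,y'\le1/d$ and $2^{14}\le2\cdot5^8$. ∎

The bounds of [1, Theorem 6.12] are (4.6) with $\operatorname{poly}(n)$ in place of $K$. They are stated under the stronger assumptions $\eta<\min_j\|C^j\|$ and $\nu,\nu'\ge1+\theta/4$. As in [1], the operator does not depend on $\epsilon$, $\delta'$, $y$ or $y'$.

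### 4.D. Recovering the thermal channel

Let $P$ be any operator satisfying Definition 4.2. Call a channel *admissible* if it satisfies the hypothesis of (a). A *microcanonical channel* is an admissible channel $\Omega$ of maximal entropy $S(\Omega)$. The proof below follows the entropy comparison of [4] and [1, §6.D].

**Theorem 4.5.** *Assume strict feasibility, $\epsilon'\le\epsilon$, $\nu'y'\le y$, and $\delta'\ge2e^{-n\eta'^2y'^2/(2c^2)}$. Let $\Omega$ be a microcanonical channel and let $\phi\ge\nu y$ be a state. Let $\omega$ be the average of the $n$ one-copy marginals of $\Omega(\phi_{AR}^{\otimes n})$, and let $\mu_j$ be the parameters of $\mathcal T^\phi$ in (3.1). Then*

$$
D\bigl(\omega\,\big\|\,\mathcal T^\phi(\phi_{AR})\bigr)\le s(\phi)-s_*+\sum_j|\mu_j|\Bigl(\eta+\frac{2\delta\|C^j\|}{\nu y}\Bigr).\tag{4.7}
$$

*If $\phi$ is an optimal input, then $s(\phi)=s_*$ and $\mathcal T^\phi$ is the thermal channel. For any $\phi\ge\nu y$, the term $s(\phi)-s_*$ can be omitted if $\Omega$ instead maximizes $S_{\phi^{\otimes n}}$ among admissible channels.*

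*Proof.* If $\mathcal N$ is feasible, then $\mathcal N^{\otimes n}$ satisfies the hypothesis of (b) by (2.2). Hence it is admissible.

Let $\mathcal T$ be thermal. For any input to $\mathcal T^{\otimes n}$, the chain rule gives

$$
S(B^n|R^n)=\sum_iS(B_i|B_1\cdots B_{i-1}R^n)\ge ns_*.
$$

Indeed, each term is a conditional output entropy of one use of $\mathcal T$, and purifying its input can only lower it, by strong subadditivity. Thus $S(\Omega)\ge ns_*$. Concavity and subadditivity of the entropy now give

$$
S(\omega)-S(\phi)\ge\tfrac1nS_{\phi^{\otimes n}}(\Omega)\ge s_*.
$$

If $\Omega$ instead maximizes $S_{\phi^{\otimes n}}$, comparison with $(\mathcal T^\phi)^{\otimes n}$ gives the lower bound $s(\phi)$.

Since $\omega_R=\phi$, Theorem 3.1(i) yields

$$
D\bigl(\omega\|\mathcal T^\phi(\phi_{AR})\bigr)=s(\phi)-\bigl[S(\omega)-S(\phi)\bigr]+\sum_j\mu_j\bigl(\operatorname{tr}[H^{j,\phi}\omega]-q_j\bigr).
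$$

The number $\operatorname{tr}[H^{j,\phi}\omega]$ is the expected sample average of $H^{j,\phi}$. By (a), that average is within $\eta$ of $q_j$ except with probability $\delta$. It is always within $2\|H^{j,\phi}\|\le2\|C^j\|/(\nu y)$ of $q_j$, because $q_j$ is itself an expectation value of $H^{j,\phi}$. This proves (4.7).

If $\phi$ is optimal, every thermal channel maximizes $S_\phi$, by the proof of Theorem 3.1(ii). It therefore equals $\mathcal T^\phi$. ∎

**A parameter regime.** For large $n$, use the operator (4.1) with

$$
\nu=\nu'=1,\quad y=y'=n^{-1/16},\quad\eta=2\eta'=c\,n^{-1/16},\quad\delta'=2e^{-n^{3/4}/8},\quad\epsilon=\epsilon'.
$$

The parameter assumptions of Theorem 4.5 hold. By Corollary 4.4, all four error probabilities are $O(\exp[-n^{5/8}/(2^{16}d^4)])$. For fixed full-rank $\phi$, the sum in (4.7) tends to zero, which proves Theorem III.

A singular optimal input can be approached by full-rank states $\phi$, taking $n\to\infty$ first. Since $s$ is continuous, the right side of (4.7) again tends to zero.

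**Remark 4.6.** Theorem 6.8 of [1] is stated for non-optimal inputs as well, without the term $s(\phi)-s_*$. We do not prove that version. The last step of its proof in [1] identifies $S(\mathcal T^\phi)$ with $S_\phi(\mathcal T^\phi)$, and these agree only when $\phi$ is optimal. The companion paper [2, Theorem II] restricts its statement to an optimal input. The absolute values in (4.7), the use of $\delta$ rather than $\epsilon$, and the condition $\nu'y'\le y$ are likewise what the argument requires.

## 5. Discussion

The proof of Theorem 4.3 uses the channel only through the marginal $\rho_{R^n}=\sigma^{\otimes n}$. Each input is handled separately, which is why the eigenvalue threshold is preserved. The channel is never compared with a mixture of i.i.d. channels, which is why no polynomial factor appears. The postselection theorem of [1] keeps its independent interest, and we neither use nor reprove it.

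Faist and Khatri ask whether the operator can be a projector. Spectral rounding gives one, at some cost in the errors. For $0<s<1$, the projector $\Lambda=\{P^\perp>s\}$ satisfies $s\Lambda\le P^\perp\le\Lambda+s$. Hence $\mathbb 1-\Lambda$ satisfies Definition 4.2 with

$$
\delta=2J(\epsilon+s)+\xi(y),\qquad\epsilon'=\bigl(2\delta'+\xi(y')\bigr)/s.
$$

With $s^2=2\delta'+\xi(y')$, these errors still vanish in the regime of §4.D.

We have not optimized the exponent. It is limited by the estimation of $\sigma$ in Step 1.

## Appendix A. The original test of Faist and Khatri

Let $n$ be even and $m=k=n/2$. The test of [1, §6.E] differs from ours in two ways.

First, its estimator is the pretty good measurement

$$
M_\tau\,d\tau=\zeta^{-1/2}\tau^{\otimes m}\zeta^{-1/2}\,d\tau,\qquad\zeta=\int\tau^{\otimes m}\,d\tau,
$$

where $d\tau$ is the law of the marginal of a Haar-random pure state on $AR$.

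Second, each test copy $i$ receives an independent uniform label $j_i$, and $H^{j_i,\tau}$ is measured on it with outcome $z_i$. The test rejects if $|w_j-q_j|>\bar\eta$ for some $j$, where $w_j=\frac Jk\sum_{i:j_i=j}z_i$. We normalize by the number of test copies, as in the analysis in [1, Appendix D]. Let $P_0^\perp$ be the rejection effect.

**Proposition A.1.** *In the setting of Theorem 4.3, put*

$$
g=\binom{m+d^2-1}{m},\qquad
\gamma_0=\exp\Bigl[-n\min\Bigl\{\frac{\theta^2y^4}{2^{15}},\ \frac{\theta^2y^2}{64J^2}\Bigr\}\Bigr].
$$

*Then*

$$
\max_jp_j(\eta)\le2\operatorname{tr}[P_0^\perp\rho]+(g+10)\gamma_0,\qquad
\operatorname{tr}[P_0^\perp\rho]\le2J\max_jp_j(\eta')+J(g+14)\gamma_0.
$$

*If $J\le100(\theta y)^{-3}$, then $\gamma_0\le e^{-c'n\theta^8y^8}$.*

*Proof.* Take $\rho$ permutation invariant, keep $a$ and $b$ as before, and let $f_j=\Pr[|w_j-q_j|>\bar\eta]$. Then $\max_jf_j\le\operatorname{tr}[P_0^\perp\rho]\le\sum_jf_j$. Let $\tilde p_j(r)$ be the probability that $|w_j-q_j|>r$ when $\sigma$ is used in place of $\tau$. Fix $j$.

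*Step 1.* We use the estimate for the pretty good measurement from [17], which has the following short proof. By unitary invariance, $\zeta$ commutes with $(e^{zX})^{\otimes m}$ for Hermitian $X$ and imaginary $z$. By analyticity and continuity, it commutes with $\kappa^{\otimes m}$ for every state $\kappa$.

Moreover, $\kappa^{\otimes m}\le g\zeta$ [9]. Indeed, $g\zeta$ is a partial trace of the projector onto the symmetric subspace of $(AR)^m$, and this subspace contains a purification of $\kappa^{\otimes m}$.

Write $(\sigma^{1/2}\tau\sigma^{1/2})^{1/2}=\mathsf F\kappa$, where $\kappa$ is a state and $\mathsf F$ is the fidelity of $\sigma$ and $\tau$. Then

$$
\operatorname{tr}[M_\tau\sigma^{\otimes m}]=\mathsf F^{2m}\operatorname{tr}[\zeta^{-1}\kappa^{\otimes m}\kappa^{\otimes m}]\le g\,\mathsf F^{2m}.
$$

Since $\|\tau-\sigma\|\le\frac12\|\tau-\sigma\|_1\le\sqrt{1-\mathsf F^2}$, it follows that

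$$
\Pr[\|\tau-\sigma\|>a/2]\le ge^{-ma^2/4}\le g\gamma_0.
$$

By (2.2), the label $j$ occurs more than $2k/J$ times with probability at most $2e^{-n/J^2}\le2\gamma_0$.

*Step 2.* Fix $\tau$ and labels outside these two events. Put $X_i=J\delta_{j_i,j}H^{j,\sigma}$ and $Y_i=J\delta_{j_i,j}H^{j,\tau}$. The calculation (4.3), with $a/2$ in place of $a$, gives $\frac1k\sum_i\|X_i-Y_i\|\le b/4$. Lemma 4.1 applies with $h=2Jc/y$, and its error is $4e^{-n\theta y/(32J)}\le4\gamma_0$. Averaging over $\tau$ and the labels gives (4.4) with error term $(g+6)\gamma_0$.

*Step 3.* Measure $H^{j,\sigma}$ on all copies, with outcomes $z_i$. Given these outcomes, the variables $J\delta_{j_i,j}z_i$ on the test copies are independent, have means $z_i$, and lie in intervals of length $Jc/y$. By (2.2), their average $w_j$ is within $b/2$ of the average of the last $k$ outcomes, except with probability $2e^{-n\theta^2y^2/(64J^2)}$.

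That average is in turn within $b/2$ of the full average, except with probability $2e^{-n\theta^2y^2/256}$. Hence (4.5) holds with error term $4\gamma_0$.

Combining the steps gives $p_j(\eta)\le2f_j+(g+10)\gamma_0$ and $f_j\le2p_j(\eta')+(g+14)\gamma_0$, which imply the two inequalities. The last claim holds because $2^{15}$ and $64\cdot100^2$ are both smaller than $2\cdot5^8$. ∎

**The dependence on $J$ is necessary for this test.** Take $C^j=\mathbb 1$ and $q_j=d$ for all $j$, and let $\eta<1$. Every i.i.d. channel satisfies the hypothesis of Definition 4.2(b) with $\delta'=2e^{-n\eta'^2y'^2/2}$. With probability $(1-1/J)^{n/2}$, however, the label $1$ is never drawn. Then $w_1=0$ and the test rejects. The rejection probability thus decays at rate at most $-\frac12\log(1-1/J)$, which tends to zero as $J$ grows. Drawing a single label, as in (4.1), moves the dependence on $J$ into the prefactor.
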